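\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Joint Path Planning for Non-communicating Agents in Markov Decision Processes: An Approximation Scheme and ETH-Tight Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $m$ non-communicating agents divides $k$ targets in a known, strongly connected Markov decision process (MDP). The mission ends when every agent has visited its own targets. Nawaz and Ornik let each agent minimize its own expected time, and ask how this compares with optimizing the policies jointly. We determine how far their approach can be improved and at what cost. Individually optimal policies can lose a factor arbitrarily close to $m$. For any number of agents, we compute a partition and policies whose expected mission time is within a factor $1+\eps$ of the joint optimum, in time $2^{O(k+1/\sqrt\eps)}$ times a polynomial in $m$ and the size of the MDP. Under the Exponential Time Hypothesis (ETH), neither term of the exponent can be replaced by one of smaller order. The term $1/\sqrt\eps$ is needed already for two agents with one target each. We also prove an unconditional bound: if each agent plans from the MDP, its own targets and one message broadcast before the mission, then the message needs $\Omega(1/\sqrt\eps)$ bits in the worst case. Our algorithm attains this order, up to an additive doubly logarithmic term.
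\end{abstract}

\section{Introduction}
\label{sec:intro}

Vehicles that explore an ocean or another planet often cannot exchange messages once they are deployed. Their tasks and policies must then be fixed in advance, and the mission lasts until the slowest vehicle finishes. Under stochastic dynamics, this couples agents that never interact. Whether one agent should take a risky shortcut depends on the distribution of the time at which the others finish.

Nawaz and Ornik~\cite{NO} model such missions on a Markov decision process (MDP). The targets are partitioned among the agents, and the objective is the expected maximum of the agents' cover times. They solve the single-agent problem on a product MDP whose size is exponential in the number of targets. For a team, they replace the expected maximum by the maximum of the expectations~\cite[Eqs.~(12)--(13)]{NO}, so that each agent can plan alone. They leave open both the error of this replacement and its relation to joint optimization. A simple example will show that the loss can approach the number of agents. Our subject is the cost of removing that loss.

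General results on decentralized control do not determine this cost. Finite-horizon decentralized MDPs are NEXP-complete~\cite{BGIZ}, and they are NP-complete when transitions and observations are independent~\cite{GZ,BZLG}. These results allow general joint rewards. For two independent agents, the coverage set algorithm~\cite{BZLG} and bilinear programming~\cite{PZ} search over best responses. Their worst-case cost is exponential in the dimension of the interaction, which for our objective grows with the number of time steps. The closest recent work is by Jon\'a\v{s} et al.~\cite{JKKMR}, who minimize the expected time of the \emph{first} arrival. For non-communicating agents, they prove NP-hardness and give a gradient method without an optimality guarantee. Exact optimization of a single agent's cover time is PSPACE-hard~\cite{HSS}, but that hardness comes from having many targets. Approximation schemes are known for selecting random variables so as to \emph{maximize} an expected maximum~\cite{SS}. For the team objective of~\cite{NO}, we know of no earlier approximation scheme, and of no lower bound in terms of the accuracy.

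We show that the cost of relative accuracy $\eps$ is governed by $1/\sqrt\eps$. Our lower bounds rest on an MDP in which each of two agents chooses an $n$-bit word. The expected mission time is exactly an affine function of the Hamming distance between the words, and it varies by a relative amount of order $n^{-2}$. Near-optimal agents must therefore nearly agree on about $1/\sqrt\eps$ bits. We deduce that agents who know only the MDP and their own targets need a message of $\Omega(1/\sqrt\eps)$ bits before the mission. Under the Exponential Time Hypothesis (ETH), we also deduce that no algorithm runs in time $2^{o(1/\sqrt\eps)}$ times a polynomial in the size of the MDP. Both bounds hold with one target per agent, where the single-agent problem is a linear program of polynomial size.

We then match these two-agent bounds for every number of agents. The joint problem splits exactly into single-agent problems once all agents are given one common sequence of weights, and $2^{O(1/\sqrt\eps)}$ sequences per time scale suffice for accuracy $\eps$. The split objective is a sum over the agents, so the partition can be optimized along with the policies. With $k$ targets, the running time is $2^{O(k+1/\sqrt\eps)}$ times a polynomial.

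Several ingredients come from other settings. Tangent bounds that turn products of probabilities into sums of logarithms underlie expectation-maximization methods for multi-agent planning~\cite{KZT}, which find local optima. Enumerating linearizations is a known approach to low-rank concave minimization~\cite{GR}. The size of our family of weights reflects the entropy of monotone functions~\cite{BS},~\cite[Thm.~2.7.5]{VW}, for which we give a constructive proof. Replacing deadlines by random clocks follows~\cite{Carr}. Our reduction uses the familiar clause-versus-assignment test of two-prover games, applied to large groups of variables as in~\cite{AIM}, together with an error-correcting code.

Section~\ref{sec:prel} collects the background, and Section~\ref{sec:form} states the problems and bounds the loss of individually optimal policies. Section~\ref{sec:exact} gives the exact decoupling, which Section~\ref{sec:scheme} turns into an algorithm. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists open questions.

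\section{Preliminaries}
\label{sec:prel}

Logarithms are natural unless a base is shown, and $x^+=\max\{x,0\}$. A product $w\log(\cdot)$ is zero when $w=0$. The Hamming distance between binary words is $d(x,y)$. By Hoeffding's inequality, every $x\in\{0,1\}^n$ satisfies
\begin{equation}
|\{y\in\{0,1\}^n: d(x,y)\le n/4\}|\le 2^n e^{-n/8}.
\label{eq:ball}
\end{equation}

\subsection{Markov Decision Process and Cover Time}

An MDP $\M=(S,A,\mathcal T)$ has finite sets of states and actions, and rational transition probabilities $\mathcal T(s,a,s')$. Its binary encoding length is $\|\M\|$. In examples we list the distinct actions of each state; a common action set is obtained by duplicating actions.

A \emph{policy} chooses actions from the agent's own history and private random bits. For an agent that starts at $s_0$, the \emph{cover time} of $P\subseteq S$ is the first time by which it has visited every state of $P$. The cover time of the empty set is zero.

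\subsection{Occupation Measures}

Consider an MDP with transition function $p$ whose states are divided into sets $X$ and $Z$. The process starts at $x_0\in X$ and stops on entering $Z$. A \emph{flow} is a vector $y\in[0,\infty)^{X\times A}$ such that, for all $x\in X$,
\begin{equation}
\sum_a y(x,a)=\mathbf 1[x=x_0]+\sum_{x',a}y(x',a)p(x',a,x).
\label{eq:flow}
\end{equation}
Its \emph{exit mass} at $z\in Z$ is $e_y(z)=\sum_{x,a}y(x,a)p(x,a,z)$. The following correspondence is standard~\cite{Altman}.

\begin{lem}
\label{lem:flow}
If a policy stops in finite expected time, then its expected state-action counts form a flow $y$, and its exit distribution is $e_y$. Conversely, every flow $y$ yields a stationary randomized policy whose expected counts are at most $y$ and whose exit distribution is $e_y$.
\end{lem}
\begin{proof}
The first claim follows by counting arrivals at and departures from each state. For the second, let $\bar y(x)=\sum_a y(x,a)$. Play $a$ at $x$ with probability $y(x,a)/\bar y(x)$, and play arbitrarily if $\bar y(x)=0$. Let $Q$ be the resulting transition matrix on $X$. Then~\eqref{eq:flow} reads $\bar y=\mathbf 1_{x_0}+\bar yQ$, so $\bar y\ge\sum_{t\ge0}\mathbf 1_{x_0}Q^t$. The expected counts are thus at most $y$. In particular, the process stops almost surely, and its exit distribution is at most $e_y$. Summing~\eqref{eq:flow} over $X$ gives $\sum_z e_y(z)=1$, so the two coincide.
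\end{proof}

\subsection{Exponential Time Hypothesis}

ETH~\cite{IP} asserts that, for some $\eta>0$, no deterministic algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\eta\nu})$. It implies that the existence of a Hamiltonian cycle in a $k$-vertex graph cannot be decided in time $2^{o(k)}$~\cite[Ch.~14]{Cygan}.

\section{Problem Formulation}
\label{sec:form}

We use the model of~\cite{NO}, including its connectivity assumption.

\begin{assumption}
\label{ass}
Some stationary randomized policy makes $\M$ an irreducible Markov chain.
\end{assumption}

Let $H$ be the largest, over ordered pairs of states, of the minimal expected time to move from the first state to the second. Under Assumption~\ref{ass}, $H$ is finite and can be computed in polynomial time by linear programming. In particular, $\log H$ is polynomially bounded in $\|\M\|$.

There are $m$ agents, which start at $s_0$ and move independently in $\M$. The target set $\V\subseteq S\setminus\{s_0\}$ has $k\ge1$ elements. Let $\PP=(P_1,\dots,P_m)$ be a partition of $\V$, with empty parts allowed. Given policies $\pi=(\pi_1,\dots,\pi_m)$, let $C_i$ be the cover time of $P_i$ by agent $i$. As in~\cite{NO}, a visit counts only when it is made by the assigned agent. The \emph{expected mission time} and its optimal values are
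\begin{equation}
\begin{gathered}
J(\PP,\pi)=\E\big[\max_i C_i\big],\\
J^*(\PP)=\inf_\pi J(\PP,\pi),\qquad J^*=\min_{\PP}J^*(\PP).
\end{gathered}
\end{equation}
Visiting the targets one at a time shows that $1\le J^*(\PP)\le kH$.

Nawaz and Ornik approximate $J^*(\PP)$ by
\[
R(\PP)=\max_i\min_{\pi_i}\E[C_i],
\]
and use policies $\pi^{\mathrm{ind}}$ that attain the inner minima. The worst-case error of both steps is elementary.

\begin{prop}
\label{prop:m}
Under Assumption~\ref{ass},
\[
R(\PP)\le J^*(\PP)\le J(\PP,\pi^{\mathrm{ind}})\le mR(\PP).
\]
Each of the ratios $J^*(\PP)/R(\PP)$ and $J(\PP,\pi^{\mathrm{ind}})/J^*(\PP)$ can be arbitrarily close to $m$, even when $\PP$ minimizes $R$.
\end{prop}
\begin{proof}
The inequalities follow from $\max_i\E C_i\le\E\max_iC_i\le\sum_i\E C_i$.

For the examples, fix an integer $\ell\ge2$ and take $m$ targets, each leading back to $s_0$. For each target, $s_0$ has two actions. The safe action reaches the target in $\ell+1$ steps. The risky action reaches it in $\ell^2$ steps with probability $1/\ell$, and in one step otherwise. Its mean duration lies between $\ell$ and $\ell+1$, strictly. Hence $R$ is minimized by giving one target to each agent, and $\pi^{\mathrm{ind}}$ takes the risky actions. As $\ell\to\infty$,
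\[
J(\PP,\pi^{\mathrm{ind}})\ge\ell^2\big(1-(1-1/\ell)^m\big)=(m-o(1))\ell,
\]
whereas the safe actions give $J^*(\PP)\le\ell+1$. If the safe routes are deleted, then $\pi^{\mathrm{ind}}$ is jointly optimal, and still $R(\PP)<\ell+1$.
\end{proof}

We study two resources needed to close this gap. The first is computation.

\begin{prob}
\label{prob:time}
Given $\M$ satisfying Assumption~\ref{ass}, $s_0$, $\V$, $m$ and $\eps\in(0,1]$, find a partition $\PP$, policies $\pi$ and a number $\widehat J$ such that
\[
J(\PP,\pi)\le\widehat J\le(1+\eps)J^*.
\]
In the variant with a \emph{prescribed partition}, $\PP$ is part of the input and $J^*(\PP)$ replaces $J^*$.
\end{prob}

The second resource is what an agent must be told about its teammates.

\begin{defn}
Fix $\M$, $s_0$, $m$ and $\eps$. A \emph{decoupled planner} assigns a message $\mu(\PP)$ to every partition $\PP$ of every target set, and gives agent $i$ a policy that depends only on $(i,P_i,\mu(\PP))$. It is \emph{$\eps$-optimal} if these policies satisfy $J(\PP,\pi)\le(1+\eps)J^*(\PP)$ for all $\PP$.
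\end{defn}

The maps in this definition may depend on $\M$ in any way, and need not be efficiently computable. The policies $\pi^{\mathrm{ind}}$ form a decoupled planner with a single message.

\begin{prob}
\label{prob:msg}
Determine how many distinct messages an $\eps$-optimal decoupled planner needs.
\end{prob}

\section{Exact Decoupling of the Team Objective}
\label{sec:exact}

For $w,x\in[0,1]$, define
\[
\kappa(w)=1-w+w\log w,\qquad D(w,x)=x-w+w\log\frac wx,
\]
where $D(w,0)=\infty$ for $w>0$. Both functions are nonnegative, because $\log u\ge1-1/u$. Moreover, $D(x,x)=0$. If $x=x_1\cdots x_m$ with all $x_i\in[0,1]$, then
\begin{equation}
\kappa(w)+\sum_{i=1}^m w\log\frac1{x_i}=1-x+D(w,x).
\label{eq:key}
\end{equation}
No term on the left involves two of the $x_i$. This gives an exact replacement for the approximation $J^*(\PP)\approx R(\PP)$.

\begin{prop}
\label{prop:exact}
For every partition $\PP$,
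\begin{multline*}
J^*(\PP)=\inf_{w}\Bigg\{\sum_{t\ge0}\kappa(w_t)\\
+\sum_{i=1}^m\inf_{\pi_i}\sum_{t\ge0}w_t\log\frac1{\Pr[C_i\le t]}\Bigg\},
\end{multline*}
where $w$ ranges over all sequences in $[0,1]$.
\end{prop}
\begin{proof}
Fix $\pi$ and let $F(t)=\prod_i\Pr[C_i\le t]$. By independence, $J(\PP,\pi)=\sum_{t\ge0}(1-F(t))$. By~\eqref{eq:key}, the expression in braces, with the fixed policies in place of the inner infima, equals $J(\PP,\pi)+\sum_tD(w_t,F(t))$. Its minimum over $w$ is $J(\PP,\pi)$, attained at $w_t=F(t)$. Now take the infimum over $\pi$ and exchange the two infima.
\end{proof}

Given $w$, each agent minimizes a convex function of the distribution of its own cover time. The only nonconvex step is the choice of $w$. The best choice is monotone, and the penalty $D$ for missing it is of second order. The next section uses both facts.

\section{Near-Optimal Planning for Multiple Agents}
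\label{sec:scheme}

\subsection{A small family of weights}

We first approximate monotone functions from below.

\begin{lem}
\label{lem:stair}
For every integer $r\ge1$, one can list in time $2^{O(r)}$ at most $16^r$ step functions $g:[0,1)\to\{0,\frac1r,\dots,1\}$ with the following property. For every nondecreasing $f:[0,1)\to[0,1]$, some listed $g$ satisfies $g\le f$ and $\int_0^1(f-g)^2\le4/r^2$.
\end{lem}
\begin{proof}
For each $i\in\{1,\dots,r\}$ such that $f\ge i/r$ somewhere, place a mark at $x_i=\inf\{x:f(x)\ge i/r\}$. Let $f_0(x)=|\{i:x_i<x\}|/r$. Then $f_0\le f$ everywhere, and $f-f_0\le1/r$ away from the marks. Hence $\|f-f_0\|_2\le1/r$.

Divide $[0,1)$ into $r$ equal half-open columns, and let $a_c$ be the number of marks in column $c$, counted with multiplicity. If $a_c>0$, divide that column into $a_c$ equal half-open cells. Let $x_i'>x_i$ be the right endpoint of the cell containing $x_i$, and put $g(x)=|\{i:x_i'\le x\}|/r$.

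We have $g\le f_0$, with equality on columns without marks. On a cell with $u$ marks, $f_0-g\le u/r$. The cells of column $c$ have width $1/(ra_c)$, and their values of $u^2$ sum to at most $a_c^2$. Therefore
\[
\int_0^1(f_0-g)^2\le\sum_{c:\,a_c>0}\frac1{ra_c}\cdot\frac{a_c^2}{r^2}\le\frac1{r^2},
\]
and $\|f-g\|_2\le2/r$.

The function $g$ is determined by the numbers of marks in the columns and in the cells. There are $\binom{2r}{r}\le4^r$ vectors $(a_c)$ with sum at most $r$. For each of them, there are $\prod_{c:\,a_c>0}\binom{2a_c-1}{a_c}\le4^r$ choices of the cell counts. We list all of these.
\end{proof}

We need accuracy over a horizon much longer than the mean. Markov's inequality lets us use fewer marks at later times, so the long horizon does not change the order of the exponent.

\begin{lem}
\label{lem:net}
Let $r\ge2$ be a power of two and $b\ge1$ an integer. Put $\delta=r^{-2}$ and $T=r^2b$. In time $2^{O(r)}b^{O(1)}$, one can list a family $\W(r,b)$ of $2^{O(r)}$ rational vectors $(w_0,\dots,w_{T-1})$, with entries in $\{0\}\cup[\delta,1]$, that has the following property. If $F$ is the distribution function of a nonnegative integer random variable with mean at most $b$, then some $w\in\W(r,b)$ satisfies
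\[
w_t\le F(t)\ \text{ for all }t<T,\qquad \sum_{t<T}D(w_t,F(t))\le36\,\delta b.
\]
\end{lem}
\begin{proof}
We first show that
\begin{equation}
D(w,x)\le2(\sqrt x-\sqrt w)^2\quad\text{for }0\le w\le x\le1.
\label{eq:hell}
\end{equation}
This is clear for $w=0$. Otherwise write $x=wu^2$ with $u\ge1$. The right side minus the left side is $w(u^2-4u+3+2\log u)$. This vanishes at $u=1$, and its derivative in $u$ is $2w(u-1)^2/u\ge0$.

Let $f=\sqrt F$ on the real interval $[0,T)$. Put $\ell_0=1$ and $I_0=[0,b)$. For $1\le j\le2\log_2r$, put $\ell_j=2^{j-1}$ and $I_j=[\ell_jb,2\ell_jb)$. These intervals partition $[0,T)$, and $I_j$ has length $\ell_jb$. On $I_j$ we have $f\ge F\ge1-1/\ell_j$, trivially for $j=0$ and by Markov's inequality otherwise.

Rescale the rectangle $I_j\times[1-1/\ell_j,1]$ to the unit square, and apply Lemma~\ref{lem:stair} with parameter $r_j=\lceil r\ell_j^{-1/4}\rceil$. Joining the pieces gives a step function $0\le g\le f$ with
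\[
\int_0^T(f-g)^2\le\sum_j\frac{\ell_jb}{\ell_j^2}\cdot\frac4{r_j^2}
\le4\delta b\sum_j\ell_j^{-1/2}\le18\,\delta b.
\]
Since $\sum_jr_j=O(r)$, there are $2^{O(r)}$ possible functions $g$.

For each of them, let $w_t$ be the square of the maximum of $g$ on $[t,t+1)$. These vectors form $\W(r,b)$. A nonzero value of $g$ is at least $1/r$ when $\ell_j=1$ and at least $1/2$ otherwise, so $w_t\in\{0\}\cup[\delta,1]$. The function $f$ is constant on $[t,t+1)$. For the $g$ chosen above, we thus have $w_t\le F(t)$ and
\[
\big(\sqrt{F(t)}-\sqrt{w_t}\big)^2\le\int_t^{t+1}(f-g)^2 .
\]
Summing over $t$ and applying~\eqref{eq:hell} completes the proof.
\end{proof}

\subsection{Random clocks}

Cover times can be exponential in $\|\M\|$, so we cannot afford to keep the exact time in the state. Instead, fix an integer $h\ge1$. At every step, each agent privately tosses a coin that produces a \emph{tick} with probability $1/h$. Its policy may use its past ticks. Let $N_i$ be the number of ticks in the first $C_i$ steps of agent $i$. The variables $N_1,\dots,N_m$ are independent.

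\begin{lem}
\label{lem:clock}
If $J=\E\max_iC_i$ is finite, then
\[
\big|J-h\,\E\max_iN_i\big|\le\sqrt{m(h-1)J}.
\]
\end{lem}
\begin{proof}
Let $\theta_\tau$ indicate a tick of agent $i$ at step $\tau$. Then
\[
hN_i-C_i=\sum_{\tau\ge1}\mathbf 1[C_i\ge\tau]\,(h\theta_\tau-1).
\]
The event $C_i\ge\tau$ is determined before step $\tau$. The variable $h\theta_\tau-1$ is independent of that past, with mean zero and variance $h-1$. The summands are therefore orthogonal, and
\[
\E(hN_i-C_i)^2=(h-1)\E C_i\le(h-1)J.
\]
Finally, $|\max_ihN_i-\max_iC_i|\le(\sum_i(hN_i-C_i)^2)^{1/2}$, and Jensen's inequality gives the claim.
\end{proof}

\subsection{The single-agent linear program}

Fix $r$, $\delta$, $b$ and $T$ as in Lemma~\ref{lem:net}. Let $\lambda$ be a maximum of affine functions with rational coefficients such that
\begin{equation}
\Big|\lambda(x)-\log\frac1x\Big|\le\frac{\delta^2}{m+1}\quad\text{for all }x\in[\delta,1].
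\label{eq:lambda}
\end{equation}
The second derivative of $\log(1/x)$ is at most $\delta^{-2}$ on this interval. Hence $(mr)^{O(1)}$ equally spaced tangents, with rounded intercepts, suffice.

For a nonempty $P\subseteq\V$, extend the product MDP of~\cite{NO} by a counter. A state $(s,\overline\V,t)$ records the position, the set $\overline\V\subseteq P$ of unvisited targets, and the number of ticks capped at $T$. The process starts at $(s_0,P,0)$ and stops when $\overline\V=\emptyset$.

For a flow $y$ and $t<T$, let $F_y(t)$ be the total exit mass at states with counter at most $t$. Let $G_y$ be $1/h$ times the sum of $y(x,a)$ over all actions and all states $x$ with counter $T$. Both quantities are linear in $y$. If $y$ consists of the expected counts of a policy with tick count $N$, then
\[
F_y(t)=\Pr[N\le t],\qquad G_y=\E(N-T)^+ .
\]
Given $w\in\W(r,b)$, define
\begin{equation}
\begin{split}
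c(P)=\min_{\text{flows }y}\ \ &\sum_{t<T}w_t\,\lambda(F_y(t))+G_y\\
\text{subject to}\ \ &F_y(t)\ge w_t\ \text{ for all }t<T.
\end{split}
\label{eq:lp}
\end{equation}
With one extra variable for each $t$, this is a linear program. We set $c(P)=\infty$ if it is infeasible, and $c(\emptyset)=0$. Lemma~\ref{lem:flow} converts an optimal flow into a policy, which the agent executes in $\M$ by tossing the clock coin itself.

\subsection{Joint choice of the partition and the policies}

Algorithm~\ref{alg} tries every time scale $B$ and every weight vector $w$.

\begin{algorithm}[t]
\caption{Planning with shared weights}
\label{alg}
\textbf{Input:} $\M,s_0,\V,m,\eps$\;
$r\leftarrow$ least power of two with $r\ge16/\sqrt\eps$; \ $\delta\leftarrow r^{-2}$\;
\ForAll{$B\in\{1,2,4,\dots\}$ \textnormal{with} $B\le4|S|H$}{
$h\leftarrow\lceil\delta^2B/m\rceil$; \ $b\leftarrow\lceil2B/h\rceil$; \ $T\leftarrow r^2b$\;
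\ForAll{$w\in\W(r,b)$}{
Compute $c(P)$ for all $P\subseteq\V$ by~\eqref{eq:lp}\;
Find a partition $\PP$ minimizing $\sum_ic(P_i)$\;
$U\leftarrow\sum_{t<T}\big(1-w_t-w_t\lambda(w_t)\big)+\sum_ic(P_i)$\;
$\widehat J\leftarrow\big(h(U+\delta b)+\delta B/2\big)/(1-\delta/2)$\;
}}
\textbf{Output:} the least $\widehat J$, with its partition and policies\;
\end{algorithm}

\begin{thm}
\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} solves Problem~\ref{prob:time} in deterministic time
\[
2^{O(k+1/\sqrt\eps)}\,(m\|\M\|)^{O(1)},
\]
where the implied constants are absolute. The policies are randomized and have finite memory. For a prescribed partition, the same holds with $\max_i|P_i|$ in place of $k$.
\end{thm}
\begin{proof}
In every iteration, $m(h-1)\le\delta^2B$ and $hb\le2B+h\le3B$. By Lemma~\ref{lem:clock}, any policies with a finite value $J$ satisfy
\begin{equation}
\big|J-h\,\E\max_iN_i\big|\le\delta\sqrt{BJ}.
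\label{eq:clock}
\end{equation}
For such policies, let $F_i$ be the distribution function of $N_i$, let $F=\prod_iF_i$, and define
\begin{equation}
\Phi=\sum_{t<T}\Big(\kappa(w_t)+\sum_iw_t\log\frac1{F_i(t)}\Big)+\sum_i\E(N_i-T)^+ .
\label{eq:Phi}
\end{equation}
By~\eqref{eq:key} and the identity $\E(N_i-T)^+=\sum_{t\ge T}(1-F_i(t))$,
\begin{multline}
\Phi-\E\max_iN_i=\sum_{t<T}D(w_t,F(t))\\
+\sum_{t\ge T}\Big(\sum_i(1-F_i(t))-(1-F(t))\Big).
\label{eq:excess}
\end{multline}
Suppose that $F_i(t)\ge w_t$ for all $i$ and all $t<T$. Then every logarithm with a nonzero coefficient in~\eqref{eq:Phi}, including those inside $\kappa$, is of the form $\pm\log(1/x)$ with $x\in[\delta,1]$. By~\eqref{eq:lambda}, replacing each $\log(1/x)$ by $\lambda(x)$ changes $\Phi$ by at most $T\delta^2=\delta b$. Agents without targets contribute zero, and need no replacement.

\emph{Every computed $\widehat J$ is an upper bound.} Take an iteration with $U<\infty$, and let $J$ be the value of its partition and policies. By Lemma~\ref{lem:flow}, $J$ is finite. If $y_i$ is the optimal flow of agent $i$, the same lemma gives $F_i(t)=F_{y_i}(t)\ge w_t$ for $t<T$, and $\E(N_i-T)^+\le G_{y_i}$. Hence $\Phi\le U+\delta b$. Both sums in~\eqref{eq:excess} are nonnegative, the second by the union bound. So $\E\max_iN_i\le U+\delta b$, and~\eqref{eq:clock} gives
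\[
J\le h(U+\delta b)+\delta(B+J)/2 .
\]
This is the inequality $J\le\widehat J$.

\emph{Some computed $\widehat J$ is small.} Take a partition and policies with value $J^\circ\le(1+\delta)J^*$. Let $B$ be the power of two with $B/2<J^\circ\le B$. Since $1\le J^\circ\le2kH$, the algorithm tries this $B$. Run the clocks alongside these policies, and let $N_i$, $F_i$, $F$ and $\Phi$ now refer to them. Put $N=\max_iN_i$. By~\eqref{eq:clock},
\begin{equation}
h\,\E N\le J^\circ+\delta B\le2B,
\label{eq:ref}
\end{equation}
so $\E N\le b$. Choose $w$ for $F$ by Lemma~\ref{lem:net}. The first sum in~\eqref{eq:excess} is then at most $36\,\delta b$.

For $t\ge T$, Markov's inequality gives $1-F(t)\le b/T=\delta$. Since $u\le-\log(1-u)$ on $[0,1)$ and $-\log(1-u)\le u+u^2$ on $[0,\frac12]$,
\[
\sum_i(1-F_i(t))\le-\log F(t)\le(1+\delta)(1-F(t)).
\]
The second sum in~\eqref{eq:excess} is therefore at most $\delta\,\E N\le\delta b$. Thus $\Phi\le\E N+37\,\delta b$.

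We have $F_i(t)\ge F(t)\ge w_t$ for $t<T$, so the expected counts of these policies are feasible in~\eqref{eq:lp}. In this iteration, it follows that $U\le\Phi+\delta b\le\E N+38\,\delta b$. Using~\eqref{eq:ref}, $hb\le3B$ and $B<2J^\circ$, we obtain
\[
h(U+\delta b)+\frac{\delta B}2\le J^\circ+119\,\delta B\le(1+238\,\delta)J^\circ .
\]
Because $1/(1-\delta/2)\le1+\delta$ and $\delta\le\eps/256$,
\[
\widehat J\le(1+238\,\delta)(1+\delta)^2J^*\le(1+256\,\delta)J^*\le(1+\eps)J^* .
\]

\emph{Running time.} There are polynomially many values of $B$, and $2^{O(r)}$ vectors $w$ for each. Since $B/h\le m/\delta^2$, we have $T\le r^2(2mr^4+1)$. Program~\eqref{eq:lp} thus has encoding length $2^{O(|P|)}(mr\|\M\|)^{O(1)}$. To find the best partition, let $c_i(P)$ be the least cost of dividing $P$ among $i$ agents. Then $c_1=c$ and
\[
c_i(P)=\min_{P'\subseteq P}\big(c(P')+c_{i-1}(P\setminus P')\big),
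\]
which takes $O(m3^k)$ arithmetic operations.

For a prescribed partition, we solve~\eqref{eq:lp} only for its parts and omit this recursion. The analysis is unchanged, with $J^*(\PP)$ in place of $J^*$.
\end{proof}

\begin{cor}
\label{cor:msg}
Under Assumption~\ref{ass}, for every $m$ and $\eps\in(0,1]$ there is an $\eps$-optimal decoupled planner with at most $2^{O(1/\sqrt\eps)}\log_2(8|S|H)$ messages.
\end{cor}
\begin{proof}
Run Algorithm~\ref{alg} with the prescribed partition, and broadcast the selected pair $(B,w)$. Agent $i$ recovers its policy by solving~\eqref{eq:lp} for $P_i$.
\end{proof}

We next show that the exponent $1/\sqrt\eps$ in these two results is inherent in the problem.

\section{Lower Bounds for Two Agents}
\label{sec:lower}

\subsection{Hamming distance as a mission time}

Let $\Delta_0$ equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. Let $\Delta_1$ have the law of $-\Delta_0$. Both have mean zero. For independent copies, a direct calculation gives
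\begin{equation}
\E\max\{\Delta_a,\Delta'_{a'}\}=\frac23+\frac29\,\mathbf 1[a\ne a'].
\label{eq:bit}
\end{equation}
For $x\in\{0,1\}^n$, define the random time
\[
Y_x=4j+2+\Delta_{x_j},\qquad j\text{ uniform on }\{1,\dots,n\}.
\]
It lies between $4$ and $4n+4$, and its mean is $2n+4$ for every $x$.

\begin{lem}
\label{lem:ham}
There is a rational number $K_n\le4n+4$, computable in time polynomial in $n$, such that independent $Y_x$ and $Y'_y$ satisfy
\[
\E\max\{Y_x,Y'_y\}=K_n+\frac{2\,d(x,y)}{9n^2}\quad\text{for all }x,y\in\{0,1\}^n .
\]
\end{lem}
\begin{proof}
Condition on the two indices $j$ and $j'$. If $j>j'$, then $Y_x\ge4j\ge4j'+4\ge Y'_y$, so the maximum has conditional mean $4j+2$. The case $j<j'$ is symmetric. If $j=j'$, then by~\eqref{eq:bit} the conditional mean is $4j+2+\frac23+\frac29\mathbf 1[x_j\ne y_j]$. Averaging gives the formula, with
\[
K_n=4\,\E\max\{j,j'\}+2+\frac2{3n}.
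\]
Taking $x=y$ shows that $K_n\le4n+4$.
\end{proof}

We now realize these times in an MDP. A \emph{pattern} is an element $u\in\{0,1,*\}^n$, and a word $x$ \emph{matches} $u$ if $x_j=u_j$ whenever $u_j\ne*$. Suppose we are given a finite set of goals. Each goal has a nonempty finite set of \emph{questions}, and each question has a nonempty set of patterns. A word is \emph{admissible} for a question if it matches one of that question's patterns. The associated \emph{word MDP} operates as follows.
\begin{enumerate}
\item At $s_0$, the agent selects a goal $g$. It moves to a state $(g,q)$, where $q$ is a uniformly random question of $g$.
\item At $(g,q)$, it selects a pattern $u$ of $q$. It moves to $(g,u,j)$, where $j$ is uniform on $\{1,\dots,n\}$.
\item At $(g,u,j)$, it selects a bit $a$, which must equal $u_j$ unless $u_j=*$. It lands on a one-way path leading to the state $g$, at distance $4j-1+\Delta_a$ from $g$.
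\item From $g$, a one-way path of $4n+4$ steps returns to $s_0$.
\end{enumerate}
The agent thus reaches $g$ exactly $4j+2+\Delta_a$ steps after it was at $s_0$. We delete the states that are unreachable from $s_0$. Every remaining state leads back to $s_0$, so Assumption~\ref{ass} holds.

\begin{lem}
\label{lem:word}
In a word MDP, let two agents be assigned distinct goals, one each. Every policy of an agent determines the law of a pair consisting of a uniformly random question of its goal and a word admissible for that question. If $x$ and $y$ are the two agents' words, drawn independently, then
\begin{equation}
J(\PP,\pi)\ge K_n+\frac{2\,\E\, d(x,y)}{9n^2}.
\label{eq:word}
\end{equation}
Conversely, any rules that assign an admissible word to each question are implemented by policies that attain equality.
\end{lem}
\begin{proof}
An agent that first selects its own goal finishes by time $4n+4$. One that first selects another goal finishes later. Modify each policy so that, whenever it would begin with another goal, it selects its own and continues in some fixed way. Under the natural coupling, the new cover time is at most $\min\{C_i,4n+4\}$.

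For a modified policy, condition on the agent's private random bits and on its question. These determine the selected pattern. For each $j$, they also determine the bit $x_j$ that the agent would select if that index were drawn. The word $x$ is admissible. The index and the delay are drawn afterwards, so the cover time has the conditional law of $Y_x$. Lemma~\ref{lem:ham} now gives equality in~\eqref{eq:word} for the modified policies, and hence the inequality for the original ones.

For the converse, the agent selects its goal, then a pattern matched by the prescribed word, and then the $j$th bit of that word.
\end{proof}

An agent that is assigned two goals needs more than $4n+4$ steps. With two agents and two goals as targets, it is therefore optimal to assign one goal to each agent, and $J^*=J^*(\PP)$ for that partition. Note also that all words give an agent the same expected cover time. The single-agent objective cannot distinguish between them.

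\subsection{Number of messages}

The following theorem, together with Corollary~\ref{cor:msg}, answers Problem~\ref{prob:msg}. It uses no complexity assumption.

\begin{thm}
\label{thm:msg}
Let $0<\eps\le1/289$ and $n=\lfloor1/(17\sqrt\eps)\rfloor$. There is an MDP satisfying Assumption~\ref{ass} on which every $\eps$-optimal decoupled planner for two agents uses at least $e^{n/8}$ messages. This holds even if the planner is only required to handle one target per agent.
\end{thm}
\begin{proof}
Take the word MDP with a goal $g_*$ and a goal $g_z$ for each $z\in\{0,1\}^n$. Each goal has one question with one pattern, namely $*^n$ for $g_*$ and $z$ for $g_z$. Let $\PP_z=(\{g_*\},\{g_z\})$. By Lemma~\ref{lem:word}, $J^*(\PP_z)=K_n\le8n$.

On these partitions, the policy of agent~1 depends only on the message $\mu$. Let $x^\mu$ be its random word. If $\mu=\mu(\PP_z)$, then~\eqref{eq:word} and $\eps$-optimality give
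\[
\E\,d(x^\mu,z)\le\frac{9n^2}{2}\,\eps K_n\le36\,\eps n^3\le\frac n8 .
\]
Let $\hat x^\mu$ take, in each coordinate, a most likely value of $x^\mu$. Wherever $\hat x^\mu$ differs from $z$, the word $x^\mu$ does so with probability at least $1/2$. Hence $d(\hat x^\mu,z)\le n/4$. By~\eqref{eq:ball}, one message serves at most $2^ne^{-n/8}$ of the $2^n$ words $z$.
\end{proof}

This MDP has $2^{O(n)}$ states. Each of them can be visited with probability at least $1/(3n)$ during one round trip from $s_0$, so $H=O(n^2)$. The bound of Corollary~\ref{cor:msg} is therefore $2^{O(1/\sqrt\eps)}$ here, and the optimal message length is $\Theta(1/\sqrt\eps)$ bits.

\subsection{Running time}

We now show that Theorem~\ref{thm:upper} is tight under ETH. The bounds apply even to algorithms that return only an \emph{$\eps$-estimate}, by which we mean a number in $[J^*,(1+\eps)J^*]$.

\begin{thm}
\label{thm:eth}
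Consider MDPs satisfying Assumption~\ref{ass}, with two agents and two targets. The partition may be free, or prescribed to give one target to each agent.
\begin{enumerate}
\item[(i)] Under ETH, for every $a\ge1$ there is $\gamma>0$ such that no algorithm computes an $\eps$-estimate in time $O(2^{\gamma/\sqrt\eps}\,\|\M\|^a)$. In particular, time $2^{o(1/\sqrt\eps)}\|\M\|^{O(1)}$ is impossible.
\item[(ii)] Unless $\mathrm P=\mathrm{NP}$, no algorithm computes an $\eps$-estimate in time polynomial in $\|\M\|$ and $1/\eps$.
\end{enumerate}
\end{thm}
\begin{proof}
Take a 3-CNF formula with $\nu\ge3$ variables and no repeated clauses, and an integer $p\ge3$. After adding unused variables, divide the variables into $p$ groups of size $\beta=\lceil\nu/p\rceil$.

Let $L=6\beta$. Greedily select words of length $L$ at pairwise distance greater than $L/4$. By~\eqref{eq:ball}, this produces at least $e^{L/8}\ge2^\beta$ words. In time $2^{O(\beta)}$ we thus obtain a code $\mathrm{Enc}:\{0,1\}^\beta\to\{0,1\}^L$ with minimum distance greater than $L/4$. Put $n=pL$, and view a word of length $n$ as $p$ blocks, one for each group.

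We build a word MDP with two goals, which are the targets.
\begin{itemize}
\item The questions of $g_1$ are the $\binom p3$ triples of groups. A triple has one pattern for each assignment to its $3\beta$ variables that satisfies all clauses contained in those variables. In each of the three corresponding blocks, the pattern carries the codeword of that group's values. It has $*$ everywhere else.
\item The goal $g_2$ has a single question, with the pattern $*^n$.
\end{itemize}
If some triple has no pattern, the formula is unsatisfiable and we stop. Otherwise, $\|\M\|$ and the construction time are at most $(p2^\beta)^{c_0}$ for an absolute constant $c_0$.

Suppose that the formula is satisfiable. The blockwise encoding of a satisfying assignment is admissible for every question. Both agents can use this word, so $J^*=K_n$ by Lemma~\ref{lem:word}.

Suppose that the formula is unsatisfiable, and fix any word $y$ of the agent assigned to $g_2$. Decode each block of $y$ to a nearest codeword. The resulting assignment $\alpha$ violates a clause, whose variables lie in some triple $q$. Let $x$ be any word admissible for $q$. The assignment encoded by $x$ on that triple satisfies the clause, so it differs from $\alpha$ on some group $i$. Write $x^{(i)}$ and $y^{(i)}$ for the $i$th blocks, and $\alpha^{(i)}$ for the values of group $i$. Since $x^{(i)}$ is a codeword and $\mathrm{Enc}(\alpha^{(i)})$ is a codeword nearest to $y^{(i)}$,
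\[
\frac L4<d\big(x^{(i)},\mathrm{Enc}(\alpha^{(i)})\big)\le2\,d(x^{(i)},y^{(i)}).
\]
Thus $d(x,y)>L/8$. The other agent's question is independent of $y$, and equals $q$ with probability at least $6/p^3$. All policies therefore satisfy
\[
\E\,d(x,y)\ge\frac6{p^3}\cdot\frac L8=\frac{3n}{4p^4}.
\]
By Lemma~\ref{lem:word},
\[
J^*\ge K_n+\frac1{6np^4}.
\]

Set $\eps=1/(49n^2p^4)$. Since $K_n\le8n$, we have $\eps K_n<1/(6np^4)$. An $\eps$-estimate is thus at most $(1+\eps)K_n$ if and only if the formula is satisfiable. Moreover,
\[
1/\sqrt\eps=7np^2=42p^3\beta .
\]

For (i), let $\eta$ be the constant in ETH. Fix $p\ge3$ with $ac_0/p\le\eta/3$, and put $\gamma=\eta/(126p^2)$. Because $\beta\le\nu/p+1$, both $\|\M\|^a$ and $2^{\gamma/\sqrt\eps}$ are $O(2^{\eta\nu/3})$. The assumed algorithm would decide 3-SAT in time $O(2^{2\eta\nu/3})$, contradicting ETH.

For (ii), take $p=\nu$, so that $\beta=1$. Then the construction time, $\|\M\|$ and $1/\eps$ are all polynomial in $\nu$.
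\end{proof}

Returning policies without an estimate does not avoid these bounds, provided that their action probabilities can be evaluated in a time of the same form. On the MDPs above, the number $\E\min\{\max_iC_i,4n+4\}$ depends only on the first three actions of each agent, so it can be computed from polynomially many such evaluations. By the coupling in Lemma~\ref{lem:word}, it lies between $J^*$ and the value of the policies. It is therefore an $\eps$-estimate whenever the policies are within a factor $1+\eps$ of optimal.

For the other term of the exponent, the connection with Hamiltonian paths observed in~\cite{NO} is enough.

\begin{prop}
\label{prop:k}
Under ETH, no algorithm solves Problem~\ref{prob:time} in time $2^{o(k)+O(1/\sqrt\eps)}\|\M\|^{O(1)}$, even for $m=1$.
\end{prop}
\begin{proof}
Take a connected undirected graph with at least three vertices, and a vertex $s_0$. Add a new vertex with the same neighbors as $s_0$, and attach a leaf to it. The original graph has a Hamiltonian cycle if and only if the new graph has a Hamiltonian path starting at $s_0$. View the new graph as a deterministic MDP, with the $k$ vertices other than $s_0$ as targets. Then $J^*=k$ if the path exists, and $J^*\ge k+1$ otherwise. The accuracy $\eps=1/(k+1)$ separates these cases, and $1/\sqrt\eps=o(k)$.
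\end{proof}

Our construction also applies to the autonomous multi-agent shortest path problem of~\cite{JKKMR}. In that problem, each agent has its own initial state and target set, and the objective is the expected time of the first arrival.

\begin{cor}
Both conclusions of Theorem~\ref{thm:eth} hold, under the same hypotheses, for estimating the optimal expected first arrival time of two non-communicating agents with their own initial states and targets.
\end{cor}
\begin{proof}
Use the MDP of Theorem~\ref{thm:eth}, and start agent $i$ at a new state whose only action selects $g_i$. Let $\bar y$ be the bitwise complement of $y$, so that $d(x,y)=n-d(x,\bar y)$. The minimum of two numbers is their sum minus their maximum. Hence Lemma~\ref{lem:ham} gives
\[
\E\min\{Y_x,Y'_y\}=K'_n+\frac{2\,d(x,\bar y)}{9n^2},
\]
where $K'_n=4n+8-K_n-2/(9n)$. Taking $x=\bar y$ shows that $0<K'_n\le4n+4$. Every word is admissible for agent~2, so the proof of Theorem~\ref{thm:eth} applies with $\bar y$ and $K'_n$ in place of $y$ and $K_n$.
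\end{proof}

\section{Conclusion and Future Work}
\label{sec:concl}

We studied the team objective of Nawaz and Ornik without replacing it by a maximum of expectations. Individually optimal policies can lose a factor approaching $m$. The factor can be reduced to $1+\eps$, jointly over partitions and policies, in time $2^{O(k+1/\sqrt\eps)}$ times a polynomial. Under ETH, both terms of this exponent have optimal order. Without any hypothesis, an $\eps$-optimal decoupled planner needs $\Omega(1/\sqrt\eps)$ message bits in the worst case. For both resources, two agents already force the order of dependence on $\eps$ that suffices for any number of agents.

Our results are worst-case statements, and we have not optimized the constants in the exponent. Proposition~\ref{prop:exact} suggests a cheaper heuristic that alternates between solving the single-agent problems and resetting $w$ to the current distribution function of the mission time. We have not analyzed or tested it. The MDPs in Theorem~\ref{thm:eth}(i) have size exponential in a small multiple of $1/\sqrt\eps$, so it remains open whether a smaller exponent is possible on MDPs of size polynomial in $1/\eps$, or on gridworlds. Finally, our algorithm credits each target only to its assigned agent. When any agent may serve any target, the distribution function of the mission time is no longer a product over the agents, and identity~\eqref{eq:key} does not apply.

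\begin{thebibliography}{99}

\bibitem{NO} F.~Nawaz and M.~Ornik, ``Multi-agent, multi-target path planning in Markov decision processes,'' \emph{IEEE Transactions on Automatic Control}, 2023. arXiv:2205.15841.

\bibitem{BGIZ} D.~S. Bernstein, R.~Givan, N.~Immerman, and S.~Zilberstein, ``The complexity of decentralized control of Markov decision processes,'' \emph{Mathematics of Operations Research}, vol.~27, no.~4, 2002.

\bibitem{GZ} C.~V. Goldman and S.~Zilberstein, ``Decentralized control of cooperative systems: Categorization and complexity analysis,'' \emph{Journal of Artificial Intelligence Research}, vol.~22, 2004.

\bibitem{BZLG} R.~Becker, S.~Zilberstein, V.~Lesser, and C.~V. Goldman, ``Solving transition independent decentralized Markov decision processes,'' \emph{Journal of Artificial Intelligence Research}, vol.~22, 2004.

\bibitem{PZ} M.~Petrik and S.~Zilberstein, ``A bilinear programming approach for multiagent planning,'' \emph{Journal of Artificial Intelligence Research}, vol.~35, 2009.

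\bibitem{JKKMR} M.~Jon\'a\v{s}, A.~Ku\v{c}era, V.~K\r{u}r, J.~Ma\v{c}\'ak, and V.~\v{R}eh\'ak, ``Multiagent stochastic shortest path problem,'' arXiv:2605.06056, 2026.

\bibitem{HSS} J.~Haslegrave, T.~Sauerwald, and J.~Sylvester, ``Time dependent biased random walks,'' arXiv:2006.02475, 2020.

\bibitem{SS} D.~Segev and S.~Singla, ``Efficient approximation schemes for stochastic probing and prophet problems,'' in \emph{ACM Conference on Economics and Computation}, 2021.

\bibitem{KZT} A.~Kumar, S.~Zilberstein, and M.~Toussaint, ``Probabilistic inference techniques for scalable multiagent decision making,'' \emph{Journal of Artificial Intelligence Research}, vol.~53, 2015.

\bibitem{GR} V.~Goyal and R.~Ravi, ``An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set,'' \emph{Operations Research Letters}, vol.~41, no.~2, 2013.

\bibitem{BS} M.~S. Birman and M.~Z. Solomjak, ``Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$,'' \emph{Mathematics of the USSR-Sbornik}, vol.~2, no.~3, 1967.

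\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Carr} P.~Carr, ``Randomization and the American put,'' \emph{Review of Financial Studies}, vol.~11, no.~3, 1998.

\bibitem{AIM} S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz, ``AM with multiple Merlins,'' in \emph{IEEE Conference on Computational Complexity}, 2014.

\bibitem{Altman} E.~Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.

\bibitem{IP} R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{Journal of Computer and System Sciences}, vol.~62, no.~2, 2001.

\bibitem{Cygan} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh, \emph{Parameterized Algorithms}. Springer, 2015.

\end{thebibliography}

\end{document}
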